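\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\Type}[1]{\mathsf{Type}_{#1}}
\newcommand{\Prop}{\mathsf{Prop}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\Ext}{\mathrm{Ext}}
\newcommand{\St}{\mathsf{S}}
\newcommand{\ssup}{\mathsf{sup}}
\DeclareMathOperator{\ty}{ty}
\DeclareMathOperator{\fn}{fn}
\DeclareMathOperator{\El}{El}
\DeclareMathOperator{\Lam}{Lam}
\DeclareMathOperator{\App}{App}
\DeclareMathOperator{\dom}{dom}

\title{Consistency Strength of Unchecked Cumulativity for Inductive Types
Polymorphic in One Universe}
\author{Claude}
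\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The calculus pCuIC of Timany and Sozeau makes one instance of a universe
polymorphic inductive type a subtype of another, provided that its indices and
constructor arguments are covariant. This condition excludes the type of monads
on a universe and the type of predicates on a universe. We ask what happens if
the condition is dropped.

We answer this for definitions that are polymorphic in a single universe
$\Type{u}$, where $u$ lies above every fixed level they mention and
$\Type{u+1}$ occurs only as the sort of the types being defined. The resulting
calculi, which have no axioms, are all consistent if and only if ZF is consistent
with the scheme ``there is an $n$-extendible cardinal'' ($n=1,2,\dots$). With
excluded middle and the well-ordering principle the same holds for ZFC, and every
instance of projective determinacy becomes provable. Dropping the restriction on
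fixed levels, or the one on $\Type{u+1}$, gives a contradiction.
\end{abstract}

\section{Introduction}

We study the side condition under which pCuIC \cite{TS}, following \cite{TJ},
allows subtyping between inductive types. The rule \textsc{Ind-leq} compares two
inductive blocks argument by argument, and function types are invariant in their
domains. The rule therefore applies to lists and to categories, but not to the
following universe polymorphic \cite{ST} definition.
\begin{verbatim}
Inductive Cls@{u} : Type@{u+1} := cls : (Type@{u} -> Prop) -> Cls.
\end{verbatim}
Suppose that we declare $\mathsf{Cls}_0\preceq\mathsf{Cls}_1$ nevertheless, and
do likewise for all such definitions. Given a predicate $P$ on $\Type{0}$, the
eliminator of $\mathsf{Cls}_1$ extracts from $\mathsf{cls}_0\,P$ a predicate
$P^*$ on $\Type{1}$. A polymorphic statement about $P$ can itself be wrapped in an
inductive type with a parameter in $\mathsf{Cls}$. If it holds of $P$, it then
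holds of $P^*$. So $P\mapsto P^*$ behaves like an elementary embedding, and
$P\mapsto P^*(\Type{0})$ like the measure derived from it. The question is whether
this is a paradox or a large cardinal axiom. We show that for one universe it is
a large cardinal axiom, and we determine which.

The closest results on the strength of these calculi concern inaccessible
cardinals. Timany and Sozeau \cite{TS}, building on Lee and Werner \cite{LW},
model pCuIC in ZFC with countably many inaccessibles. Werner \cite{W} recovers
inaccessibles from universes by means of a choice axiom. Carneiro \cite{C} proves
the consistency of ZF from excluded middle alone, using the large elimination of
an accessibility predicate in $\Prop$, which pCuIC does not have.

In set theory, the idea that a higher-order resemblance between two universes
leads to extendible cardinals is due to Reinhardt \cite{R74}; see also Marshall
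\cite{M} and Welch \cite{We}. Our lower bound combines that idea with Aczel's
interpretation of sets as trees \cite{A78}. For the upper bound, an embedding
only supplies a coercion from $\mathsf{Cls}_0$ to $\mathsf{Cls}_1$, whereas the
subtyping of pCuIC leaves no trace in terms. We have to turn the embedding into a
literal inclusion. We also have to show that an argument which is well typed at
two levels means the same thing at both.

\subsection{Contributions}

For each \emph{signature} $\Sigma$ of inductive definitions polymorphic in one
universe (Definition~\ref{def:sig}) we define an extension pCuIC$[\Sigma]$ of
pCuIC in which all these definitions are cumulative. Let $\Ext$ be the scheme
asserting, for each numeral $n\ge1$, that there is an $n$-extendible cardinal.
We prove the following.
\begin{itemize}
\item All the calculi pCuIC$[\Sigma]$ are consistent if and only if
ZF${}+\Ext$ is. With excluded middle and the well-ordering principle added, they
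are all consistent if and only if ZFC${}+\Ext$ is (Theorem~\ref{thm:main}).
\item In both cases the calculi, taken together, prove the same sentences of
classical second-order arithmetic as the set theory (Corollary~\ref{cor:arith}).
\item The extension becomes inconsistent if a parameter may range over
$\Type{u+1}$, if $u$ may be instantiated by a fixed level occurring in the
definition, or if products are made contravariant (Theorem~\ref{thm:sharp}).
\end{itemize}
In ZFC a supercompact cardinal implies $\Ext$ \cite[\S23]{K}, so one supercompact
cardinal suffices for all our consistency results. To our knowledge, the strength
of cumulativity without the variance condition has not been considered before.

\paragraph{Notation.}
\begin{center}
\begin{tabular}{|c|l|}
\hline
$t\simeq t'$, \ $A\preceq B$ & judgemental equality, subtyping\\
$t[i]$ & the term $t$ with the level variable $u$ replaced by $i$\\
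$V_\alpha$ & the von Neumann hierarchy\\
$\langle x,y\rangle$, \ $f''X$ & the Kuratowski pair, the image of $X$ under $f$\\
\hline
\end{tabular}
\end{center}

\section{pCuIC$[\Sigma]$}

\subsection{Inductive types and their eliminators}

We use the calculus of \cite[\S2]{TS}. It has an impredicative sort $\Prop$,
cumulative sorts $\Type{0},\Type{1},\dots$, products, local definitions, and
blocks of mutual inductive types with eliminators. No inductive type has sort
$\Prop$. We write pCIC for the part without \textsc{Ind-leq}, \textsc{C-Ind},
\textsc{Ind-Eq} and \textsc{Constr-Eq-L/R}, in which \textsc{Iota} applies only to
constructors of the block being eliminated.

A block declares types $d$ and constructors $c$ of the form
\begin{align*}
d&:\Pi\vec p:\vec P.\ \Pi\vec z:\vec Z_d.\ s_d,\\
c&:\Pi\vec p:\vec P.\ \Pi\vec x:\vec X_c.\
   G_{c,1}\to\dots\to G_{c,e}\to d_c\,\vec p\ \vec t_c,\\
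G_{c,r}&=\Pi\vec y:\vec W_{c,r}.\ d_{c,r}\ \vec q_{c,r}\ \vec t_{c,r}.
\end{align*}
The names of the block occur only where displayed. Nothing can depend on a
recursive argument, so listing these last is only a matter of notation.
Parameters need not be uniform, and indices may have any size.

We read three rules as the soundness proof in \cite{TS} uses them.
\begin{itemize}
\item \textsc{Ind-WF} is read componentwise. The displayed terms have the evident
types. If $s_{d_c}=\Type{k}$, then $\vec X_c$ and $\vec W_{c,r}$ have sort
$\Type{k}$, and $s_{d_{c,r}}\preceq\Type{k}$.
\item In the premises of \textsc{Ind-leq}, the names $d$ are fresh variables with
the types declared in the left-hand block.
\item In \textsc{Iota}, the constructor and the eliminator are given the same
parameters.
\end{itemize}

\subsection{Signatures}

\begin{definition}[Signature]\label{def:sig}
A \emph{signature} $\Sigma$ with \emph{threshold} $m\ge0$ is a finite sequence of
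closed blocks, each of which may refer to the earlier ones, such that:
\begin{enumerate}
\item the sorts occurring in $\Sigma$ are among
$\Prop,\Type{0},\dots,\Type{m-1}$ and $\Type{u}$, except that the sort $s_d$ of
an inductive type may also be $\Type{u+1}$;
\item $\Sigma[m]$ is a well-formed context of pCIC.
\end{enumerate}
A \emph{$u$-term} is a term that mentions only blocks of $\Sigma$ and the sorts
$\Prop,\Type{0},\dots,\Type{m-1},\Type{u}$.
\end{definition}

Adding $i-m$ to every level $\ge m$ in a derivation shows that $\Sigma[i]$ is well
formed for all $i\ge m$. Condition~1 restricts terms and not derivations. For
example, an eliminator with motive $\lambda\_.\,\Type{u}\to\Type{u}$ is allowed.

\subsection{Cumulativity}

For every $i\ge m$, the calculus pCuIC$[\Sigma]$ adds to pCuIC the types $d_i$ and
constructors $c_i$ of $\Sigma[i]$ as global constants. They have the usual typing
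rules, eliminators and \textsc{Iota} rule of pCIC. In place of \textsc{Ind-leq}
they obey the following rules, for $m\le i\le l$ and fully applied $d$ and $c$.
\[
\frac{\Gamma\vdash d_i\,\vec a:s\qquad\Gamma\vdash d_l\,\vec a:s'}
     {\Gamma\vdash d_i\,\vec a\preceq d_l\,\vec a}\ \textsc{C-Poly}
\]
\[
\frac{\Gamma\vdash c_i\,\vec b:d_i\,\vec a\qquad\Gamma\vdash c_l\,\vec b:d_l\,\vec a}
     {\Gamma\vdash c_i\,\vec b\simeq c_l\,\vec b:d_l\,\vec a}\ \textsc{Constr-Poly}
\]
\[
\frac{\Gamma\vdash d_i\,\vec a:s\qquad\Gamma\vdash d_l\,\vec a:s\qquad s_d\ne\Type{u+1}}
     {\Gamma\vdash d_i\,\vec a\simeq d_l\,\vec a:s}\ \textsc{Poly-Eq}
\]
These correspond to \textsc{C-Ind}, \textsc{Constr-Eq-R} and \textsc{Ind-Eq}, with
no comparison of indices or constructor arguments. Blocks declared in a context
are called \emph{ordinary}. They may mention the new constants, and they keep all
the rules of pCuIC.

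The calculus is \emph{consistent} if there is no term of type $\Pi x:s.\,x$, for
any sort $s$, in a context that consists of blocks only. For consistency with
axioms, we also allow these as hypotheses.

\begin{example}
Let $\mathsf{Monad}:\Type{u+1}$ have one constructor, whose arguments are a map
$M:\Type{u}\to\Type{u}$, the two monad operations, and the monad laws stated with
Leibniz equality. This is a signature with threshold $0$. By \textsc{C-Poly},
every monad on $\Type{0}$ is a monad on $\Type{1}$.
\end{example}

\begin{remark}
An eliminator of $d_l$ computes on $c_i\,\vec b$ when $\vec b$ is also well typed
at level $l$, by \textsc{Constr-Poly}. We add no computation rule for the other
cases. Our results concern provability, and we make no claim about canonicity or
normalization.
\end{remark}

\section{Set-theoretic background}

We work in ZF, without choice.

\subsection{Von Neumann universes and extendible cardinals}

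Call an ordinal $\kappa>\omega$ \emph{inaccessible} if $f''x\in V_\kappa$ whenever
$x\in V_\kappa$ and $f:x\to V_\kappa$. Then $V_\kappa$ is closed under power sets,
and under unions and products of families indexed by its elements.

\begin{definition}
For $n\ge1$, write $\kappa\to_n\lambda$ if there is an elementary embedding
$j:V_{\kappa+n}\to V_{\lambda+n}$ that is the identity on $V_\kappa$ and has
$j(\kappa)=\lambda>\kappa$. We call $\kappa$ \emph{$n$-extendible} if
$\kappa\to_n\lambda$ for some $\lambda$.
\end{definition}

This is the usual notion \cite[\S23]{K}. The next lemma consists of standard
arguments; for critical points in ZF see \cite[\S3]{HK}. We shall use that, for
infinite $\alpha$, the satisfaction relation of $V_\alpha$ is an element of
$V_{\alpha+10}$ and is uniformly definable there.

\begin{lemma}\label{lem:chain}
An $n$-extendible cardinal is inaccessible. If $\kappa$ is $(n+10)$-extendible,
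then for each $L$ there is a chain
$\kappa_0\to_n\kappa_1\to_n\dots\to_n\kappa_L=\kappa$.
\end{lemma}

\begin{proof}
Let $j$ witness $\kappa\to_n\lambda$. The least ordinal moved by $j$ cannot be
$0$, a successor or $\omega$. So $\kappa$ and $\lambda$ are limit ordinals above
$\omega$. If $x\in V_\kappa$ and $f:x\to V_\kappa$, then $f\in V_{\kappa+1}$, and
$j(f)$ has the same domain and values as $f$. Hence
$j(f)=f\in V_\lambda=j(V_\kappa)$, and so $f\in V_\kappa$.

Now let $j$ witness $\kappa\to_{n+10}\lambda$. Its restriction witnesses
$\kappa\to_n\lambda$. If a chain of length $L$ ends in $\kappa$, then a chain of
length $L+1$ ends in $\lambda$. This is a first-order statement about $\lambda$ in
$V_{\lambda+n+10}$, so by elementarity a chain of length $L+1$ ends in $\kappa$.
\end{proof}

\subsection{Encoding types and functions}

We tag types and functions, and write $\bullet$ for the unique proof:
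\[
\bullet=\emptyset,\qquad \ty X=\langle0,X\rangle,\qquad
\fn f=\langle1,f\rangle\quad(f\text{ a function}).
\]
Put $\El(\ty X)=X$, and $\El A=\emptyset$ if $A$ is not of this form. Let
$\Lam f=\bullet$ if every value of $f$ is $\bullet$, and $\Lam f=\fn f$ otherwise.
Let $\App(\bullet,x)=\bullet$, and $\App(\fn f,x)=f(x)$ for $x\in\dom f$. In all
other cases $\App$ is undefined. We also write $\Lam$ and $\App$ for their
iterations over tuples. For a function $B$ on $\El A$, put
\[
\Pi(A,B)=\ty\Bigl\{\Lam f\ \Big|\ f\in\prod_{x\in\El A}\El B(x)\Bigr\}.
\]
The following is immediate.

\begin{lemma}\label{lem:enc}
We have $\App(\Lam f,x)=f(x)$ for $x\in\dom f$. The set $\El\Pi(A,B)$ is monotone
in the sets $\El B(x)$, and it is included in $\{\bullet\}$ if they all are. If
$\kappa$ is inaccessible and $A$ and all $B(x)$ lie in $V_\kappa$, so does
$\Pi(A,B)$.
\end{lemma}

Collapsing the functions with constant value $\bullet$ is a familiar way to treat
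$\Prop$; see \cite{MW} for a discussion. We cannot use the trace encoding
\cite{A99} adopted in \cite{TS}, because it forgets domains. Under that encoding a
predicate on $\Type{0}$ \emph{is} a predicate on $\Type{1}$, namely its extension
by falsity, and this is not the extension $P^*$ that we need.

\section{Set-theoretic model and consistency of pCuIC$[\Sigma]$}

Fix $\Sigma$ and a chain $\kappa_0\to_N\dots\to_N\kappa_L$ of inaccessibles,
together with witnessing embeddings. The number $N$ depends only on $\Sigma$ and is
determined in Lemma~\ref{lem:local}. We interpret one derivation at a time. We take
$L$ larger than all levels in it, and than all levels needed to check the instances
$\Sigma[i]$ that it uses. Below, instances are taken only at these levels.

For $i<l$, let $j_{il}:V_{\kappa_i+N}\to V_{\kappa_l+N}$ be the composite
embedding. Let $j_{ii}$ be the identity on all of $V_{\kappa_{i+1}}$.

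As in \cite{TS}, the interpretation is a partial function of a term and an
environment $\gamma$, and does not depend on a derivation.
\begin{align*}
\sem{\Prop}&=\ty\{\ty\emptyset,\ \ty\{\bullet\}\}, &
\sem{\Pi x:A.B}_\gamma&=\Pi(\sem A_\gamma,\ a\mapsto\sem B_{\gamma,a}),\\
\sem{\Type{k}}&=\ty\{\ty X\mid X\in V_{\kappa_k}\}, &
\sem{\lambda x:A.t}_\gamma&=\Lam(a\in\El\sem A_\gamma\mapsto\sem t_{\gamma,a}),\\
\sem x_\gamma&=\gamma(x), &
\sem{t\,t'}_\gamma&=\App(\sem t_\gamma,\sem{t'}_\gamma).
\end{align*}
A local definition extends the environment by the value of the defining term. A
context or telescope denotes the set of tuples whose entries lie in $\El$ of their
types, with defined variables taking their prescribed values.

We use two models. In the \emph{tree model} of pCIC, the embedding $j_{il}$ sends
the meaning of $\Sigma[i]$ to that of $\Sigma[l]$. The \emph{final model} renames
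the elements of these inductive types, so that $j_{il}$ becomes an inclusion.

\subsection{Modeling inductive types}

Consider a block in an environment where its components are defined and belong to
their types. A \emph{state} is a triple $\sigma=(d,\vec p,\vec t)$ with
$(\vec p,\vec t)$ in the telescope of $d$. A \emph{label} at $(d,\vec p)$ is a pair
$a=(c,\vec x)$, where $c$ is a constructor of $d$ and $\vec x$ lies in the
telescope $\vec X_c$. A \emph{position} of this label is a pair $b=(r,\vec y)$ with
$\vec y$ in the telescope $\vec W_{c,r}$. Evaluating $(d_c,\vec p,\vec t_c)$ gives a
state $\sigma(\vec p,a)$. Evaluating $(d_{c,r},\vec q_{c,r},\vec t_{c,r})$ gives a
state $\sigma(\vec p,a,b)$.

An \emph{interpretation} of the block consists of a set $F_\sigma$ for each state,
and a value $c(\vec p,\vec x,\vec g)\ne\bullet$ for each tuple in the telescope of
each constructor. The denotation of $d$ is
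$\Lam((\vec p,\vec t)\mapsto\ty F_{(d,\vec p,\vec t)})$, and it is used to compute
the telescopes of the constructors. The denotation of $c$ is the iterated $\Lam$ of
its values. For $b=(r,\vec y)$ we write $\vec g(b)=\App(g_r,\vec y)$. Given $\vec p$
and $a$, the tuples $\vec g$ correspond bijectively to the functions
$b\mapsto\vec g(b)$ in $\prod_bF_{\sigma(\vec p,a,b)}$.

\begin{definition}
An interpretation is \emph{free} if the following hold, where $a=(c,\vec x)$.
\begin{itemize}
\item[(F1)] For fixed $\vec p$, the map
$(c,\vec x,\vec g)\mapsto c(\vec p,\vec x,\vec g)$ is injective.
\item[(F2)] $F_\sigma$ is the set of all $c(\vec p,\vec x,\vec g)$ with
$\sigma(\vec p,a)=\sigma$.
\item[(F3)] The relation that puts each $(\sigma(\vec p,a,b),\vec g(b))$ below
$(\sigma(\vec p,a),c(\vec p,\vec x,\vec g))$ is well founded.
\end{itemize}
\end{definition}

Call any set of the form $\langle2,T\rangle$ a \emph{tree}. The \emph{tree
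interpretation} is the least family closed under the constructors
\[
c(\vec p,\vec x,\vec g)=\bigl\langle2,\ \{(a)\}\cup
\{(a,b)^\frown s\mid b\text{ a position},\ \vec g(b)=\langle2,T\rangle,\ s\in T\}
\bigr\rangle.
\]
Thus an element is recorded by its set of finite paths. The \emph{tuple
interpretation}, which is that of \cite{TS}, is the least family closed under
$c(\vec p,\vec x,\vec g)=\langle4,(c,\vec x,\vec g)\rangle$.

The corresponding size lemma in \cite{TS} assumes uniform parameters and uses
choice. The standard argument by paths needs neither; compare \cite{B}.

\begin{lemma}\label{lem:ind}
Both interpretations exist and are free. In both,
$F_{(d,\vec p,\vec t)}\in V_{\kappa_k}$ if $s_d=\Type{k}$.
\end{lemma}

\begin{proof}
The trees made of finite sequences of labels and positions form a set, so the least
closed family of trees exists. From $c(\vec p,\vec x,\vec g)$ one reads off $a$ and
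every $\vec g(b)$, which gives (F1). Condition (F2) says that the least closed
family is a fixpoint. The accessible pairs form a closed family, which gives (F3).

Let $s_d=\Type{k}$. Every state reachable from $(d,\vec p)$ belongs to a type of
sort at most $\Type{k}$. So its set of labels, and the set of positions of each
label, lie in $V_{\kappa_k}$. By induction on $n$, the legal paths
$(a_0,b_0,\dots,a_n)$ from $(d,\vec p)$ form an element of $V_{\kappa_k}$. Hence so
does the set $Q$ of all legal paths. Every member of $F_{(d,\vec p,\vec t)}$ is
$\langle2,T\rangle$ with $T\subseteq Q$, and the bound follows.

By recursion along (F3), send $(\sigma,c(\vec p,\vec x,\vec g))$ to
$\langle4,(c,\vec x,\vec g\,')\rangle$, where $\vec g\,'(b)$ is the image of
$(\sigma(\vec p,a,b),\vec g(b))$. By induction this map is injective on each
$F_\sigma$, and it takes values in $V_{\kappa_k}$ when the sort is at most
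$\Type{k}$. Its images form the least family closed under the tuple constructors.
Freeness and the bound carry over.
\end{proof}

\subsection{Modeling eliminators}

Given a free interpretation and values $f_c$ for the cases, define a partial
function $R$ by recursion along (F3):
\begin{align*}
R\bigl(\sigma(\vec p,a),c(\vec p,\vec x,\vec g)\bigr)
  &=\App(f_c,\vec p,\vec x,g_1,h_1,\dots,g_e,h_e),\\
\text{where }h_r&=\Lam\bigl(\vec y\mapsto
  R(\sigma(\vec p,a,(r,\vec y)),\App(g_r,\vec y))\bigr).
\end{align*}
The elimination of a value $z$ at the type $d$ and parameters $\vec p$ denotes
$R((d,\vec p,\vec t),z)$, where $\vec t$ is such that
$z\in F_{(d,\vec p,\vec t)}$. By (F1) and (F2) there is at most one such $\vec t$.

A context is \emph{valid} if its types and blocks are interpreted, the blocks freely
and in their declared sorts. A judgement $t:A$, $t\simeq t':A$ or $A\preceq B$ is
\emph{valid} if its context is valid and, in each environment for that context, its
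terms are defined and satisfy, respectively,
\[
\sem t\in\El\sem A,\qquad \sem t=\sem{t'}\in\El\sem A,\qquad
\El\sem A\subseteq\El\sem B.
\]
The next lemma is the soundness argument of \cite[\S4.3]{TS}, for our encoding.

\begin{lemma}\label{lem:base}
The rules of pCIC preserve validity under either interpretation of blocks. The rules
for eliminators need only that the block is interpreted freely. Under the tuple
interpretation, all rules of pCuIC preserve validity. This remains true in the
presence of constants with fixed denotations.
\end{lemma}

\begin{proof}
The denotation of a term depends only on the denotations of its components. So the
weakening and substitution lemmas follow by induction on terms. They settle the rules
for variables and local definitions. The rules for sorts, and the structural rules
for equality and subtyping, are immediate. Lemma~\ref{lem:enc} gives \textsc{Prod},
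\textsc{Lam}, \textsc{App}, their congruences, \textsc{Beta}, \textsc{Eta} and
\textsc{Cum-Prod}. Lemma~\ref{lem:ind} gives \textsc{Ind-WF}, \textsc{Ind-type} and
\textsc{Ind-constr}.

Suppose that the motives and cases of an eliminator belong to their types. Induction
along (F3) shows that $R(\sigma,z)$ is defined and belongs to the motive at
$(\sigma,z)$, since the induction hypothesis says that each $h_r$ belongs to its
type. The defining equation of $R$ is \textsc{Iota}.

Now use tuples. The value of a constructor does not depend on its block. This gives
\textsc{Constr-Eq-L/R}, and \textsc{Iota} for constructors of a sub-block. The rule
\textsc{Ind-Eq} holds because $\ty X$ is determined by $X$.

For \textsc{C-Ind}, let $F$ and $F'$ interpret blocks $D$ and $D'$ for which the
premises of \textsc{Ind-leq} are valid. For a state $\sigma$ of $D$, put
$H_\sigma=F_\sigma\cap F'_\sigma$ if $\sigma$ is also a state of $D'$, and
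$H_\sigma=F_\sigma$ otherwise. Use $H$ as the value of the names $d$ in those
premises. Take arguments for a constructor of $D$ whose recursive values lie in $H$,
and suppose that the resulting state $\sigma$ is a state of $D'$. By the premises,
they are arguments for the same constructor of $D'$ over $H$, with the same resulting
state. Their recursive values lie at states of $D'$, where $H\subseteq F'$. So the
constructed tuple lies in $F'_\sigma$. Thus $H$ is closed, and $F=H$ by minimality.
\end{proof}

\subsection{The tree model and the embeddings}

Write $\sem{\cdot}^\circ$ for the model of pCIC in which all blocks are interpreted by
trees. By Lemma~\ref{lem:base} it interprets $\Sigma[i]$. We use trees because their
rank, unlike that of nested tuples, does not grow with their height.

\begin{lemma}\label{lem:local}
There is an $N$, depending only on $\Sigma$, such that for every type or constructor
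$e$ of $\Sigma$ and all $m\le i\le l$,
\[
\sem{e[i]}^\circ\in V_{\kappa_i+N}\qquad\text{and}\qquad
j_{il}(\sem{e[i]}^\circ)=\sem{e[l]}^\circ.
\]
\end{lemma}

\begin{proof}
For each $u$-term $t$ and each $r\ge1$ we find a number $n\ge r$ and a formula $\chi$,
depending neither on $i$ nor on the chain, with the following property. If the entries
of $\gamma$ lie in $V_{\kappa_i+r}$, then $\sem{t[i]}^\circ_\gamma$ lies in
$V_{\kappa_i+n}$ whenever it is defined, and for $v\in V_{\kappa_i+n}$,
\[
\sem{t[i]}^\circ_\gamma=v\iff
V_{\kappa_i+n}\models\chi(\gamma,v,\kappa_i,\kappa_0,\dots,\kappa_{m-1}).
\]
We may always increase $n$, by relativizing $\chi$. We argue by induction on the number
of blocks of $\Sigma$ that $t$ may mention, and then on $t$.
\begin{itemize}
\item Variables and sorts are immediate, and $\App$ does not raise rank.
\item For a binder, the bound for its domain or defining term bounds the new variable.
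Apply the induction hypothesis to the body with this bound. Forming a graph, a product
or a tagged pair then adds a fixed finite number of ranks.
\item For a block, the induction hypothesis puts all states, labels and positions in
some $V_{\kappa_i+r'}$, and defines the maps $\sigma$. Finite sequences of these lie in
$V_{\kappa_i+r'+3}$, so all the trees lie in $V_{\kappa_i+r'+6}$. The relation
$z\in F_\sigma$ is therefore the intersection of all closed subsets of a set of bounded
rank, and it is definable a few ranks higher. The denotations of $d$ and $c$ are
obtained by finitely many uses of $\Pi$ and $\Lam$.
\item For an eliminator, each value of $R$ is $\bullet$ or lies in the transitive
closure of some $f_c$. This also bounds the ranks of the $h_r$. So the graph of $R$ is
again the least closed subset of a set of bounded rank.
\end{itemize}
Take $N$ large enough for the finitely many constants of $\Sigma$. For $i<l$, the
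embedding $j_{il}$ is elementary, sends $\kappa_i$ to $\kappa_l$, and fixes
$\kappa_0,\dots,\kappa_{m-1}$. This gives the equation.
\end{proof}

\subsection{Turning embeddings into inclusions}

Fix a level $i$, and call the elements of $V_{\kappa_i}$ \emph{small}. We rename each
tree that is not small by its earliest preimage along the chain.

\begin{definition}[Renaming]
Define $\theta_i:V_{\kappa_{i+1}}\to V_{\kappa_{i+1}}$ by recursion on rank. If $x$ is
small, then $\theta_ix=x$. For arguments that are not small, put
\begin{align*}
\theta_i(\ty X)&=\ty(\theta_i''X),\\
\theta_i(\fn f)&=\bigl\langle1,\{\langle\theta_iy,\theta_if(y)\rangle\mid y\in\dom f\}\bigr\rangle,\\
\theta_ix&=\langle3,\langle h,y\rangle\rangle
  \quad\text{if $x$ is a tree and $x=j_{hi}(y)$ with $h\le i$ least},
\end{align*}
and $\theta_ix=x$ in the remaining cases.
\end{definition}

The first two equations also hold for small arguments, and $\theta_ix=\bullet$ only for
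$x=\bullet$. The map $\theta_i$ is injective on trees. Moreover,
\begin{equation}\label{eq:name}
\theta_l(j_{il}x)=\theta_ix\qquad\text{for every tree }x\in V_{\kappa_i+N}
\text{ and }i\le l.
\end{equation}
This is clear if $x$ is small. Otherwise $j_{il}x\notin V_{\kappa_l}$, and for $h\le i$
we have $j_{il}x=j_{hl}y$ exactly when $x=j_{hi}y$.

The map $\theta_i$ is not injective in general: the name of a tree may be small, and
then it is also its own image. We isolate a class of sets within which such collisions
do not occur.

\begin{definition}[Regular values and sets]
The \emph{regular values} and \emph{regular sets} of level $i$ are generated
inductively, within $V_{\kappa_{i+1}}$, as follows.

Small sets and trees are regular values. So is $\ty X$ if $X$ is a regular set. So is
$\fn f$ if $\dom f$ is a regular set and the values of $f$ are regular values.

A set $X$ of regular values is a regular set if one of the following holds:
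\begin{itemize}
\item[(a)] all its elements are small;
\item[(b)] all its elements are trees;
\item[(c)] there is a regular set $Y$ such that every element of $X$ is $\Lam f$ for
some $f$ with domain $Y$, and $X_y=\{\App(g,y)\mid g\in X\}$ is a regular set for every
$y\in Y$.
\end{itemize}
\end{definition}

By induction, subsets of regular sets are regular. By inspection, $\El A$ is a regular
set if $A$ is a regular value. Likewise, if $\fn f$ is regular, then so are the domain
and the values of $f$.

The next lemma says that a value which makes sense at two levels has the same meaning
at both.

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $i\le l$ and $j=j_{il}$, and let $X\in\dom j$ be a regular set of level $i$. If
$x\in X$, $x'\in j(X)$ and $\theta_ix=\theta_lx'$, then $x'=j(x)$. In particular, taking
$l=i$, the map $\theta_i$ is injective on every regular set.
\end{lemma}

\begin{proof}
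We use induction on the generation of $X$.
\begin{itemize}
\item Case (a). By elementarity $j(X)\subseteq V_{\kappa_l}$. So
$x'=\theta_lx'=\theta_ix=x=j(x)$.
\item Case (b). By elementarity $x'$ is a tree. We have $\theta_lx'=\theta_l(jx)$, by
\eqref{eq:name} if $i<l$ and trivially if $i=l$. Now use that $\theta_l$ is injective
on trees.
\item Case (c). If one of $x,x'$ is $\bullet$, so is the other. Otherwise $x=\fn f$ with
$\dom f=Y$. The sets $Y$ and $X_y$ then have rank at most that of $X$, so they lie in
$\dom j$. By elementarity, $x'=\fn f'$ with $\dom f'=j(Y)$, and $f'(jy)\in j(X_y)$ for
all $y\in Y$.

Let $y'\in j(Y)$. As $\theta_ix=\theta_lx'$, there is a $y\in Y$ with
$\theta_iy=\theta_ly'$ and $\theta_if(y)=\theta_lf'(y')$. The induction hypothesis for
$Y$ gives $y'=j(y)$. The induction hypothesis for $X_y$ then gives
$f'(y')=j(f(y))=j(f)(y')$. Hence $f'=j(f)$.\qedhere
\end{itemize}
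\end{proof}

\begin{lemma}\label{lem:ops}
Write $\theta=\theta_i$. Let $A$ be a regular value and $f$ a function from $\El A$ to
regular values. Define $f^\theta$ on $\El\theta A$ by $f^\theta(\theta x)=\theta f(x)$.
Then $\Lam f$ and $\Pi(A,f)$ are regular, and
\[
\theta(\Lam f)=\Lam f^\theta,\qquad\theta\,\Pi(A,f)=\Pi(\theta A,f^\theta).
\]
If $g$ and $x$ are regular and $\App(g,x)$ is defined, then it is regular and
$\theta\App(g,x)=\App(\theta g,\theta x)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:rigid}, $\theta$ is a bijection from $\El B$ onto $\El\theta B$ for
every regular $B$. So $f^\theta$ is well defined, and the claims about $\Lam$ follow from
the definitions. The claims about $\App$ follow in the same way, as $\theta$ is injective
on the domain of a regular function.

The set $X=\El\Pi(A,f)$ satisfies (c) with $Y=\El A$, since $X_y\subseteq\El f(y)$. The
bijections above make $g\mapsto g^\theta$ a bijection from $\prod_x\El f(x)$ onto
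$\prod_{x'}\El f^\theta(x')$. This gives the equation for $\Pi$.
\end{proof}

\begin{definition}[The final model]
The model $\sem\cdot$ of pCuIC$[\Sigma]$ interprets ordinary blocks by tuples. For each
type or constructor $e$ of $\Sigma$, it has
\[
\sem{e_i}=\theta_i(\sem{e[i]}^\circ).
\]
Eliminators of these constants are interpreted by the function $R$ above, which the next
lemma justifies.
\end{definition}

\begin{lemma}[Comparison]\label{lem:comp}
The final model interprets each block of $\Sigma[i]$ freely. Let $t$ be a $u$-term and
$\gamma$ an environment of regular values of level $i$. If $\sem{t[i]}^\circ_\gamma$ is
defined, then it is regular, and
\[
\sem{t[i]}_{\theta_i\gamma}=\theta_i(\sem{t[i]}^\circ_\gamma).
\]
Here $\theta_i$ acts on environments, and on other tuples, entry by entry.
\end{lemma}

\begin{proof}
We use the same induction as in Lemma~\ref{lem:local}, and write $\theta=\theta_i$.
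Variables and local definitions are immediate. A sort occurring in $t[i]$ denotes a type
whose elements are small, so it is regular and fixed by $\theta$. Products, abstractions
and applications are covered by Lemma~\ref{lem:ops}.

If the claim holds for the types of a telescope, then $\theta$ maps its denotation in the
tree model bijectively onto its denotation in the final model. This follows from
Lemma~\ref{lem:rigid}, one entry at a time.

Now consider the next block of $\Sigma$. Its components $\vec P,\vec Z,\vec X,\vec W,\vec q$
and $\vec t$ mention only earlier blocks. So $\theta$ gives bijections between the states,
labels and positions of the two models, and commutes with the maps $\sigma$.

Each $F_\sigma$ is regular by (b). By Lemma~\ref{lem:ops}, $\sem{d[i]}^\circ$ is regular,
and $\sem{d_i}$ is the iterated $\Lam$ of $\theta\sigma\mapsto\ty(\theta''F_\sigma)$. The
claim therefore holds for $d$, and hence for the types $G_{c,r}$. So $\theta$ is also a
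bijection on the telescope of each constructor $c$. By Lemma~\ref{lem:ops} again,
$\sem{c[i]}^\circ$ is regular, and $\sem{c_i}$ is the iterated $\Lam$ of
$\theta(\vec p,\vec x,\vec g)\mapsto\theta\,c(\vec p,\vec x,\vec g)$.

The map $\theta$ is injective on trees and commutes with $\App$. It is therefore an
isomorphism between the two interpretations of the block, and it transports (F1)--(F3).
Finally, let the cases $f_c$ be regular. Induction along (F3), using Lemma~\ref{lem:ops},
shows that each defined value of $R$ is regular, and that $\theta$ sends it to the
corresponding value for the cases $\theta f_c$. This is the claim for eliminators.
\end{proof}

\subsection{Proof of soundness}

\begin{lemma}[Common arguments]\label{lem:common}
Let $i\le l$ and $j=j_{il}$, and let $v\in V_{\kappa_i+N}$ be a regular value of level $i$.
Suppose that $\App(\theta_iv,\vec a)$ and $\App(\theta_l(jv),\vec a)$ are both defined and
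different from $\bullet$. Then there is a tuple $\vec x$ such that $z=\App(v,\vec x)$ is
defined, and these two values are $\theta_iz$ and $\theta_l(jz)$.
\end{lemma}

\begin{proof}
Since $\App(\bullet,a)=\bullet$, no intermediate result is $\bullet$. Consider the first
argument $a$. We must have $v=\fn f$. Then $a=\theta_ix$ for some $x\in\dom f$, and
$a=\theta_lx'$ for some $x'\in\dom j(f)=j(\dom f)$. By Lemma~\ref{lem:rigid}, $x'=j(x)$. So
the two results are $\theta_i(f(x))$ and $\theta_l(j(f(x)))$. The value $f(x)$ is again
regular and lies in $V_{\kappa_i+N}$, and we continue with the next argument.
\end{proof}

\begin{theorem}[Soundness]\label{thm:sound}
Let $N$ be as in Lemma~\ref{lem:local}. The conclusion of a derivation in pCuIC$[\Sigma]$
is valid in the final model over any sufficiently long chain
$\kappa_0\to_N\dots\to_N\kappa_L$ of inaccessibles.
\end{theorem}

\begin{proof}
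We use induction on the derivation. The rules of pCuIC are covered by
Lemma~\ref{lem:base}. So are the eliminators of the constants, whose blocks are interpreted
freely by Lemma~\ref{lem:comp}. In the remaining cases, $F$ is the tree interpretation at
level $i$, and $j=j_{il}$.
\begin{itemize}
\item Typing of $d_i$. Its denotation is the iterated $\Lam$, over its telescope, of the
values $\theta_i(\ty F_\sigma)$. These are types in $V_{\kappa_{i+1}}$. If
$s_d[i]=\Type{k}$ with $k\le i$, they equal $\ty F_\sigma$ and lie in $V_{\kappa_k}$, by
Lemma~\ref{lem:ind}.
\item Typing of $c_i$. This follows from (F2).
\item \textsc{C-Poly}. Put $v=\sem{d[i]}^\circ$, which is regular by Lemma~\ref{lem:comp}.
By Lemma~\ref{lem:local}, $\sem{d_i}=\theta_iv$ and $\sem{d_l}=\theta_l(jv)$. By the
premises, $\sem{d_i\,\vec a}$ and $\sem{d_l\,\vec a}$ are types, so neither is $\bullet$.
Lemma~\ref{lem:common} gives a state $\sigma$ such that they are $\theta_i(\ty F_\sigma)$
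and $\theta_l(\ty j(F_\sigma))$. By \eqref{eq:name},
\[
\El\sem{d_i\,\vec a}=\theta_i''F_\sigma=\theta_l''(j''F_\sigma)
\subseteq\theta_l''\,j(F_\sigma)=\El\sem{d_l\,\vec a}.
\]
\item \textsc{Poly-Eq}. We argue in the same way. Now $F_\sigma$ is small, so $j$,
$\theta_i$ and $\theta_l$ all fix $\ty F_\sigma$. Both sides denote this type.
\item \textsc{Constr-Poly}. By the premises, both sides denote renamed trees, so neither is
$\bullet$. Lemma~\ref{lem:common}, applied to $\sem{c[i]}^\circ$, shows that they denote
$\theta_iz$ and $\theta_l(jz)$ for a tree $z$. These are equal by \eqref{eq:name}.\qedhere
\end{itemize}
\end{proof}

\begin{corollary}[Consistency]\label{cor:upper}
For every signature $\Sigma$ there is an $n$ such that, if ZF is consistent with an
$n$-extendible cardinal, then pCuIC$[\Sigma]$ is consistent.
\end{corollary}

\begin{proof}
Take $n=N+10$. Given a derivation of $t:\Pi x:s.\,x$ in a context of blocks,
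Lemma~\ref{lem:chain} supplies a long enough chain. Theorem~\ref{thm:sound} then gives an
element of $\El\sem{\Pi x:s.\,x}$. This set is empty, since $\ty\emptyset\in\El\sem s$.
\end{proof}

\subsection{The model and axioms of type theory}\label{sec:axioms}

In the model $\Prop$ has two elements and function spaces are full. So the connectives have
their classical meaning, and Leibniz equality is true equality. The model therefore
validates excluded middle in $\Prop$ (EM), proof irrelevance, and propositional and
functional extensionality.

Let WO be the scheme stating in $\Prop$, for each $k$, that every $X:\Type{k}$ carries a
relation $X\to X\to\Prop$ that well-orders it. If we work in ZFC, the model validates WO as
well. So Corollary~\ref{cor:upper} also holds with ZFC in place of ZF and with EM and WO
added to the calculus.

\section{Extendible cardinals in pCuIC$[\Sigma]$}

In this section we reason inside the calculus, with threshold $0$ and without axioms. We
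add blocks to $\Sigma$ as we need them, and each proof uses finitely many. Of the new rules
we use only \textsc{C-Poly} and \textsc{Constr-Poly}.

\subsection{Classical logic and transfer}

Define $\bot$ and $\wedge$ by their Church encodings. Read $\exists x.\,\varphi$ as
$\neg\forall x.\,\neg\varphi$, and $\varphi\vee\psi$ as $\neg(\neg\varphi\wedge\neg\psi)$. A
proposition $\varphi$ is \emph{stable} if $\neg\neg\varphi\to\varphi$. Stable propositions
are closed under all connectives and quantifiers, and classical reasoning is valid for them.

Let $\varphi:\Prop$ be a $u$-term in variables $\vec x:\vec A$. Its \emph{wrapper} is the
inductive type $\mathsf R$ with parameters $\vec x:\vec A$, sort $\Type{u}$, and a single
constructor whose only other argument is a proof of $\varphi$. The constructor and the
eliminator give maps in both directions between $\varphi[i]$ and $\mathsf R_i\,\vec x$.

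\begin{lemma}[Transfer]\label{lem:transfer}
Suppose that the instances of $\varphi$ are stable, and that the types $\vec A$ are
inductive types of $\Sigma$ without parameters or indices. Let $\Sigma$ contain the wrappers
of $\varphi$ and $\neg\varphi$. Then for $i\le l$ the calculus proves
$\forall\vec x:\vec A[i].\ \varphi[i]\leftrightarrow\varphi[l]$.
\end{lemma}

\begin{proof}
By \textsc{C-Poly}, the variables $\vec x$ also have the types $\vec A[l]$. By
\textsc{C-Poly} again, $\mathsf R_i\,\vec x\preceq\mathsf R_l\,\vec x$. This gives
$\varphi[i]\to\varphi[l]$. Likewise $\neg\varphi[i]\to\neg\varphi[l]$, and the converse
implication follows by stability.
\end{proof}

\subsection{Interpreting ZF}

We put Aczel's type of sets in the signature:
\[
\St:\Type{u+1},\qquad\ssup:\Pi X:\Type{u}.\ (X\to\St)\to\St.
\]
The eliminator defines stable relations, given by $u$-terms, such that
\begin{align*}
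\ssup X f\approx\ssup Y g&\ \text{ is }\
(\forall x\,\exists y.\ f\,x\approx g\,y)\wedge(\forall y\,\exists x.\ f\,x\approx g\,y),\\
a\in\ssup Y g&\ \text{ is }\ \exists y.\ a\approx g\,y.
\end{align*}
Let $M_i$ be the interpretation $(\St_i,\approx,\in)$ of the language of set theory.

The usual verification \cite{A78,W} shows that $\approx$ is a congruence and that $M_i$
satisfies Extensionality, Pairing, Union, Power Set and Infinity. It also gives Separation
and $\in$-induction for every stable predicate that respects $\approx$. We recall the index
types of the witnesses, for $a=\ssup X f$. Separation by $\psi$ uses
$\Sigma x:X.\,\psi(f\,x)$. The power set uses $X\to\Prop$. The union uses the sum of the
index types of the $f\,x$. Pairs use the booleans, and $\omega$ uses the natural numbers.
These auxiliary types are ordinary blocks. Every goal in the verification is stable, so our
reading of $\exists$ causes no difficulty.

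By Lemma~\ref{lem:transfer}, the inclusion $\St_i\preceq\St_l$ preserves and reflects each
first-order formula. For $i<l$ put
\[
v_i=\ssup_l\ \St_i\ (\lambda x.\,x)\ :\ \St_l.
\]
Up to $\approx$, the members of $v_i$ are the elements of $\St_i$. The set $v_i$ is
transitive in $M_l$. Indeed, \textsc{Constr-Poly} gives $\ssup_iX f\simeq\ssup_lX f$, and
the members of the latter are the $f\,x:\St_i$.

\begin{lemma}\label{lem:zf}
$M_2$ satisfies each axiom of ZF. In $M_2$ there are limit ordinals $\kappa_0<\kappa_1$ with
$v_0=V_{\kappa_0}$ and $v_1=V_{\kappa_1}$.
\end{lemma}

\begin{proof}
We obtain Collection by the familiar reflection argument; compare \cite{R70}. Suppose that
$M_2\models\forall x\in a\,\exists y\,\psi$, with parameters in $\St_2$. Every member of $a$
in $M_3$ is, up to $\approx$, some $x:\St_2$. By transfer, $x\in a$ holds in $M_2$, so $x$
has a witness $y:\St_2$. By transfer again, $y$ is a witness in $M_3$. Hence $M_3$ satisfies
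$\exists b\,\forall x\in a\,\exists y\in b\ \psi$, with $b=v_2$. This statement transfers
back to $M_2$.

Let $i\in\{0,1\}$ and $a:\St_i$. In $M_2$, the set $a$ belongs to some $V_\alpha$. By
transfer, such a $V_\alpha$ can be found in $\St_i$. So the transitive set $v_i$ is the union
of the levels that belong to it, and there is no largest such level. Thus
$v_i=V_{\kappa_i}$ for a limit ordinal $\kappa_i$. Finally,
$v_0\simeq\ssup_1\St_0\,(\lambda x.\,x)$ by \textsc{Constr-Poly}. So $v_0\in v_1$, and
$\kappa_0<\kappa_1$.
\end{proof}

\subsection{The embedding}

\begin{lemma}\label{lem:lower}
For each $n\ge1$ there is a signature for which the calculus proves that
$M_2\models\kappa_0\to_n\kappa_1$.
\end{lemma}

\begin{proof}
We first represent the ranks $V_{\kappa_i+k}$ by types. Let $\St^0=\St$. Let
$\St^{k+1}:\Type{u+1}$ be the inductive type with one constructor
$\mathsf{mk}:(\St^k\to\Prop)\to\St^{k+1}$. Define $y\mathrel\varepsilon\mathsf{mk}\,P$ to be
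$\neg\neg P\,y$. For $i\in\{0,1\}$ define $\rho_i:\St^k_i\to\St_2$ by induction on $k$. For
$k=0$ it is the inclusion. For $X:\St^{k+1}_i$ put
\[
\rho_iX=\ssup_2\ (\Sigma y:\St^k_i.\ y\mathrel\varepsilon X)\ (\rho_i\circ\pi_1).
\]
This is well typed because $\St^k_i:\Type{2}$. By induction on $k$, the values of $\rho_i$ on
$\St^k_i$ are, up to $\approx$, exactly the members of $V_{\kappa_i+k}$ in $M_2$. For the
induction step, note that a subset $a$ of $V_{\kappa_i+k}$ is the value at
$\mathsf{mk}(\lambda y.\ \rho_iy\in a)$.

Next we describe these ranks by $u$-terms. Let $\in^0$ be $\in$, and let $E^0$ be $\approx$.
For $a:\St$, for $x,y,z,z':\St^k$ and for $X,Y:\St^{k+1}$, define
\begin{align*}
x\approx^ky&:=\forall z.\ z\in^kx\leftrightarrow z\in^ky,\\
y\sim^kX&:=\forall z.\ z\in^ky\leftrightarrow
   \exists z'.\ z'\mathrel\varepsilon X\wedge z'\approx^kz,\\
X\in^{k+1}Y&:=\exists y.\ y\mathrel\varepsilon Y\wedge y\sim^kX,\\
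E^{k+1}(a,X)&:=\exists y.\ E^k(a,y)\wedge y\sim^kX.
\end{align*}
At level $i\in\{0,1\}$, the propositions $x\in^ky$, \ $x\approx^ky$, \ $y\sim^kX$ and
$E^k(a,x)$ are equivalent, respectively, to
\[
\rho_ix\in\rho_iy,\qquad\rho_ix\approx\rho_iy,\qquad\rho_iy\approx\rho_iX,\qquad
a\approx\rho_ix
\]
in $M_2$. For $\in^0$ and $E^0$ this is transfer. The rest follows by induction on $k$, using
Extensionality and the transitivity of $V_{\kappa_i+k}$. Consequently, for each formula $\psi$
of set theory there is a stable $u$-term $\psi^k$, with variables in $\St^k$, such that
$\psi^k[i](\vec x)$ holds exactly when $M_2$ satisfies
``$V_{\kappa_i+k}\models\psi(\rho_i\vec x)$''.

Put $k=n+10$. Since $\St^k_0\preceq\St^k_1$, we can form
\[
j=\ssup_2\ \St^k_0\ (\lambda x.\ \langle\rho_0x,\rho_1x\rangle).
\]
Transfer for $\approx^k$ shows that $j$ is, in $M_2$, a function from $V_{\kappa_0+k}$ to
$V_{\kappa_1+k}$. Transfer for $E^k$ shows that it is the identity on $V_{\kappa_0}$. Transfer
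for $\psi^k$ shows that it preserves any given formula $\psi$.

We apply this to finitely many formulas. The ordinal $\kappa_i$ is the largest limit ordinal in
$V_{\kappa_i+k}$, so $j(\kappa_0)=\kappa_1$. The set $V_{\kappa_i+n}$ and its satisfaction
relation are definable there, uniformly in $i$, so $j$ preserves both. It fixes the codes of
formulas. It also acts on finite sequences entry by entry, because it fixes natural numbers and
preserves length and evaluation. Hence $M_2$ satisfies the single sentence saying that $j$
restricts to an elementary embedding of $V_{\kappa_0+n}$ into $V_{\kappa_1+n}$.
\end{proof}

\subsection{Consistency strength}

\begin{theorem}\label{thm:main}
Let $\Sigma$ range over the signatures of Definition~\ref{def:sig}.
\begin{enumerate}
\item Every pCuIC$[\Sigma]$ is consistent if and only if ZF${}+\Ext$ is consistent.
\item Every pCuIC$[\Sigma]+\mathrm{EM}+\mathrm{WO}$ is consistent if and only if
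ZFC${}+\Ext$ is consistent.
\end{enumerate}
\end{theorem}

\begin{proof}
The implications from right to left are Corollary~\ref{cor:upper} and
Section~\ref{sec:axioms}.

Conversely, a contradiction in ZF${}+\Ext$ uses finitely many axioms. By Lemmas~\ref{lem:zf}
and~\ref{lem:lower}, there is one signature for which the calculus proves that they all hold in
$M_2$. Classical logic is valid in $M_2$, so we obtain a term of type $\Pi P:\Prop.\,P$.

Given EM and WO, every set $\ssup X f$ of $M_2$ can be well-ordered. Well-order $X$, and compare
two members by their least indices. The graph of this order is a set by Separation. So $M_2$
also satisfies the axiom of choice.
\end{proof}

We read a sentence of second-order arithmetic in the calculus with the classical connectives
above and doubly negated atoms. Its set variables range over $\mathsf{nat}\to\Prop$.

\begin{corollary}\label{cor:arith}
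A sentence of second-order arithmetic is provable in some pCuIC$[\Sigma]$ if and only if it is
provable in ZF${}+\Ext$. The same holds for the calculi with EM and WO, and ZFC${}+\Ext$. In
particular, each instance of projective determinacy is provable in some
pCuIC$[\Sigma]+\mathrm{EM}+\mathrm{WO}$.
\end{corollary}

\begin{proof}
The final model interprets $\mathsf{nat}$ by a copy of $\omega$, and $\mathsf{nat}\to\Prop$ by
its full power set. So Theorem~\ref{thm:sound} turns a derivation of the sentence into a proof
in set theory. Conversely, the von Neumann numerals identify $\mathsf{nat}$ with the $\omega$ of
$M_2$, and Separation identifies the stable predicates on $\mathsf{nat}$ with its subsets. So a
sentence that holds in $M_2$ holds in the calculus.

In ZFC there are infinitely many Woodin cardinals below a $1$-extendible cardinal
\cite[\S26]{K}, and infinitely many Woodin cardinals imply projective determinacy \cite{MS}.
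\end{proof}

\section{Limits of unchecked cumulativity}

\begin{theorem}\label{thm:sharp}
Each of the following changes makes some pCuIC$[\Sigma]$ inconsistent:
\begin{enumerate}
\item allowing $\Type{u+1}$ as the type of a parameter;
\item allowing the instance $u=m-1$ of a signature with threshold $m\ge1$;
\item making \textsc{Cum-Prod} contravariant in the domain.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\St_0:\Type{1}$ be Aczel's type at level $0$, declared as an ordinary block. Using Leibniz
equality, let
\[
\mathsf{NS}(Y,X):=\forall f:Y\to X.\ \exists x.\ \forall y.\ \neg(f\,y=x)
\]
say that there is no surjection from $Y$ onto $X$. For $Y:\Type{0}$ we have
$\mathsf{NS}(Y,\St_0)$. Indeed, take $x=\ssup Y f$; then $f\,y=x$ would give $x\in x$. On the
other hand, the identity refutes $\mathsf{NS}(X,X)$ for every $X$. In each case below,
\textsc{C-Poly} is applied to a wrapper $\mathsf R$ between the levels $0$ and $1$.
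\begin{enumerate}
\item Wrap $\forall Y:\Type{u}.\ \mathsf{NS}(Y,X)$, with parameter $X:\Type{u+1}$. Then
$\mathsf R_0\,\St_0$ is inhabited, while $\mathsf R_1\,\St_0$ yields $\bot$ at $Y=\St_0$.
\item Take $m=1$, and wrap $\forall X:\Type{u}.\ \exists Y:\Type{0}.\ \neg\mathsf{NS}(Y,X)$.
Then $\mathsf R_0$ is inhabited, while $\mathsf R_1$ yields $\bot$ at $X=\St_0$.
\item Wrap $\forall Y:\Type{u}.\ h\,Y$, with parameter $h:\Type{u}\to\Prop$. By contravariance,
$h=\lambda Y:\Type{1}.\ \mathsf{NS}(Y,\St_0)$ is a legal parameter at both levels. Then
$\mathsf R_0\,h$ is inhabited, while $\mathsf R_1\,h$ yields $\bot$ at $Y=\St_0$.\qedhere
\end{enumerate}
\end{proof}

The first example also works with $\Type{u+1}$ replaced by $\Type{v}$, for a second level
variable $v>u$, by passing from $(u,v)=(0,2)$ to $(1,2)$. So a condition such as the one in
\textsc{Ind-leq} is needed to avoid paradox whenever a definition may mention a universe above
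the one being raised.

\end{document}
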